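\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\Ent}{\mathsf H}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\supp}{\operatorname{supp}}

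\title{An exact martingale characterization for q-learning in jump-diffusion models under Tsallis entropy from sparse observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martingale characterizations of the continuous-time q-function involve the whole state path, and their usual discretizations are biased. We prove a characterization that is exact although the system is seen only at the ticks of one Poisson clock, of arbitrarily small rate, in episodes that may all start from one state. It covers degenerate jump-diffusions with controlled drift, volatility, jump size and intensity, every Tsallis index $p\ge1$, and candidates that are merely continuous. We determine the set on which the q-function is identified, and show that the characterization of Bo, Huang, Yu and Zhang needs an additional hypothesis when $p>1$. For compact action sets we also remove the assumption that a q-function exists. A one-parameter perturbation of the martingale condition always has a solution, which is unique on the visited set, stable, and the limit of a globally convergent iteration. As the parameter vanishes, with the observation rate fixed, this solution recovers the optimal value of the relaxed control problem.

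\medskip
\noindent\textbf{Keywords}: Continuous-time q-learning, Tsallis entropy, martingale characterization, Poisson observations, degenerate jump-diffusions
\end{abstract}

\section{Introduction}

Continuous-time reinforcement learning (RL) uses observed trajectories to control a stochastic system whose coefficients are unknown. \citet{WZZ} described exploration by entropy-regularized relaxed controls. In that formulation the place of the Q-function is taken by the q-function of \citet{JZ}, the rate at which holding an action changes the value. Their central result says that a suitably normalized pair $(\hat J,\hat q)$ consists of the value function and the q-function exactly when
\begin{equation}\label{eq:intro}
\hat J(s,X_s)+\int_t^s(f-\hat q)(l,X_l,u_l)\,dl
\end{equation}
is a martingale, where $f$ is the running reward. \citet{GLZ} carried this result to jump-diffusions. \citet[Theorems 3.3 and 3.5]{BHYZ} stated it for jump-diffusions with controlled intensity under Tsallis entropy, where optimal policies can have compact support; see \citet{ZLXZ} for regime switching. The two theorems of Bo et al.\ are our starting point.

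These theorems have three limitations. First, \eqref{eq:intro} must be a martingale for every initial point and every sampling grid, and its integral involves the entire path. Algorithms replace the integral by a Riemann sum and therefore solve a different equation. Second, $\hat J$ must be of class $C^{1,2}$. If the value function is not smooth, as is common with degenerate noise, no candidate qualifies. Third, the proof uses that every neighborhood of every action is sampled with positive probability, which fails for policies with compact support in an unbounded action set.

Recent work addresses parts of these issues. \citet{JOZ} bound the bias of the discretized orthogonality conditions by the mesh size, for smooth data. \citet{YZYZ} give guarantees for learning from discrete transitions; these contain a discretization error, and a smaller step can increase the statistical error. \citet{HLLZ} state full support explicitly as a hypothesis. The closest result is that of \citet{ABCP}, who characterize nonsmooth values by backward SDEs. They allow measurable rewards and q-functions, which we do not. Their volatility is uncontrolled and elliptic, there are no jumps, policies have positive densities, and the martingale is still \eqref{eq:intro}.

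In this paper the system is observed at the ticks $\tau_k$ of a Poisson clock of any rate $\rho>0$. At each tick the current action $u_k$ is either kept or redrawn, by a coin toss. Before the horizon we use the temporal differences
\begin{equation}\label{eq:introTD}
\hat J(\tau_{k+1},X_{\tau_{k+1}})-\hat J(\tau_k,X_{\tau_k})+\frac1\rho(f-\hat q)(\tau_{k+1},X_{\tau_{k+1}},u_k).
\end{equation}
The last term is evaluated at the \emph{new} state and the \emph{old} action, and its weight is the \emph{mean} waiting time. We have two main results.

The first is that the martingale property of the sums of \eqref{eq:introTD} characterizes the continuous-time value function and q-function with no discretization error (Theorems \ref{thm:policy} and \ref{thm:optimal}). On average an episode has at most $2+\rho T$ observations. No differentiability or ellipticity is needed. Identification holds on the set that the experiment visits, and this set cannot be enlarged. For $p>1$ the optimality assertion of \citet{BHYZ} is false as stated (Section \ref{sec:counter}). We prove it under full support of the behavior policy, and for on-policy data under a connectedness condition.

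The second result needs no q-function to exist. For compact action sets, we move a weight $\eps>0$ of the $\hat q$ term in \eqref{eq:introTD} from the new state to the old one. The resulting condition is always well posed, and its solution $(J_\eps,q_\eps)$ does not depend on $\rho$ (Theorem \ref{thm:wellposed}). Moreover $J_\eps$ converges to the optimal value over all relaxed controls as $\eps\to0$ (Theorem \ref{thm:limit}). To our knowledge, neither an exact characterization of this kind nor an unconditional one was available for degenerate jump-diffusions.

Several ingredients come from earlier work. Moment conditions for Markov processes sampled at random times are due to \citet{DG}, and \eqref{eq:introTD} adapts their idea to a controlled system. \citet{Zhao} use random measurement times to estimate reward integrals without bias. \citet{Guo} study RL in which Poisson decision epochs are part of the problem, whereas our target is the continuously controlled problem. Random repetition of actions is known as sticky actions \citep{Machado}. The form $\hat J+\eps\hat q$ goes back to advantage updating \citep{Baird,Tallec}, where $\eps$ is the physical time step. Our limit $\eps\to0$ is a relative of control randomization \citep{KP,DPW}. Its proof uses the compactification method of \citet{ENJ} and the shaking of coefficients of \citet{Krylov}.

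Section \ref{sec:form} sets up the problem. Section \ref{sec:mart} proves the exact characterization, and Section \ref{sec:reg} proves the unconditional one. Section \ref{sec:ex} gives an application and shows by examples why the main hypotheses are present. Section \ref{sec:concl} concludes.

\medskip
\noindent\textbf{Notations.} Let $D=[0,T]\times\R^n$ and $\cE=D\times U$, with generic point $e=(t,x,u)$. We write $\cC(D)$, $\cC(\cE)$ and $\cC(\R^n)$ for the continuous functions of polynomial growth, and regard $\cC(D)$ as a subset of $\cC(\cE)$. For a density $\mu$ on $U$, put $\mu v(t,x)=\int_Uv(t,x,u)\mu(u)\,du$. For a policy $\pi$, the function $\pi v$ is defined in the same way with $\mu=\pi(\cdot|t,x)$. The weight $\Lambda(x)=(1+|x|^2)^j$ is used with a large integer $j$. Constants $C$ may change from line to line.

\section{Problem Formulation}\label{sec:form}

\subsection{Exploratory formulation}

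Fix $T>0$ and a nonempty set $U\subset\R^d$ that is the closure of its interior. Let $W$ be a Brownian motion. Let $N$ be an independent Poisson random measure with intensity $ds\,m(d\zeta)$, where $\zeta=(z,\ell)\in\R^n\times\R_+$, $m(d\zeta)=\nu(dz)\,d\ell$ and $\nu$ is $\sigma$-finite. For a jump size $\varphi$ and an intensity $\lambda$, put $c(t,x,u,\zeta)=\varphi(t,x,u,z)\one_{\{\ell\le\lambda(t,x,u)\}}$. Under an adapted, right-continuous, piecewise constant action process, the state follows
\begin{equation}\label{eq:sde}
dX_s=b(s,X_s,u_s)\,ds+\sigma(s,X_s,u_s)\,dW_s+\int c(s,X_{s-},u_{s-},\zeta)\,N(ds,d\zeta).
\end{equation}
The following conditions are in force throughout. They follow from those of \citet{BHYZ} once continuity of the coefficients is added.
\begin{itemize}
\item[\textbf{(A$_1$)}] $b$ and $\sigma$ are continuous on $\cE$, Lipschitz in $x$ uniformly in $(t,u)$, and bounded by $C(1+|x|+|u|)$.
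\item[\textbf{(A$_2$)}] The map $e\mapsto c(e,\cdot)\in L^1(m)$ is continuous, and Lipschitz in $x$ uniformly in $(t,u)$. For each $k\ge1$, $\int|c(e,\cdot)|^k\,dm\le C_k(1+|x|+|u|)^k$.
\item[\textbf{(A$_3$)}] The running reward $f$ is in $\cC(\cE)$ and the terminal reward $g$ is in $\cC(\R^n)$.
\end{itemize}

\begin{lemma}\label{lem:sde}
For $e=(t,x,u)$, equation \eqref{eq:sde} with $X_t=x$ and constant action $u$ has a unique strong solution $X^e$, and $\Ex\sup_s|X^e_s|^k\le C_k(1+|x|+|u|)^k$. The process $Y^e_s=(s,X^e_s,u)$ is Markov, and $(e,s)\mapsto\Ex v(Y^e_s)$ is continuous on $\{t\le s\le T\}$ for $v\in\cC(\cE)$. Further, suppose $X$ solves \eqref{eq:sde} for some action process and $X'$ solves the same integral equation up to an additive error process $R$, both with integrable suprema. Then
\begin{equation}\label{eq:stab}
\Ex\sup_s|X_s-X'_s|\le C\,\Ex\sup_s|R_s|.
\end{equation}
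\end{lemma}

\begin{proof}
We use the $L^1$ argument of \citet{Graham}. By the Burkholder--Davis--Gundy inequality, on an interval of length $h$ the three integrals in \eqref{eq:sde} are Lipschitz functions of $X$ for the norm $\Ex\sup|\cdot|$, with constant $C(h+\sqrt h)$. Take $h$ small and iterate over intervals. This gives existence, uniqueness, the Markov property and \eqref{eq:stab}. The moment bound follows from the inequalities in \citet{Kunita} and Gronwall's lemma.

Put $X^e_s=x$ for $s<t$. Then $X^e$ solves the equation of $X^{e'}$ up to an error that tends to zero as $e'\to e$, by continuity of the coefficients and dominated convergence. So $\Ex\sup_s|X^{e'}_s-X^e_s|\to0$. Since $X^e$ has no fixed jump time and the moments are locally bounded, the continuity claim follows.
\end{proof}

The generator of \eqref{eq:sde} is
\[
L\phi(e)=b(e)\cdot\phi_x(x)+\tfrac12\operatorname{tr}\big(\sigma\sigma^\top(e)\phi_{xx}(x)\big)+\int\big[\phi(x+c(e,\zeta))-\phi(x)\big]m(d\zeta).
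\]
Suppose the first two derivatives of $\phi\in C^2$ are bounded by $C(1+|x|)^k$. For $e,e'$ in a compact set, write $c=c(e,\cdot)$ and $c'=c(e',\cdot)$. The jump terms at $e$ and $e'$ differ by at most
\begin{equation}\label{eq:jump}
C\int(1+|c|+|c'|)^k\big(|c-c'|+|c||x-x'|\big)dm\le C\big(\|c-c'\|_{L^1(m)}^{1/2}+|x-x'|\big),
\end{equation}
by the Cauchy--Schwarz inequality and (A$_2$). Hence $L\phi\in\cC(\cE)$.

Fix a temperature $\gamma>0$ and an index $p\ge1$. Let $l_p(y)=(1-y^{p-1})/(p-1)$ for $p>1$ and $l_1(y)=-\ln y$. The Tsallis entropy of a density $\mu$ with finite second moment is $\Ent(\mu)=\int_U\mu\,l_p(\mu)\,du$. It may equal $-\infty$ and is at most $C(1+\int|u|^2\mu\,du)$.

A \emph{relaxed control} from $(t,x)$ consists of a filtered probability space, a c\`adl\`ag adapted process $X$ with $X_t=x$, and a progressively measurable process $\mu_s$ of probability densities on $U$, such that
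\begin{equation}\label{eq:mp}
\phi(X_s)-\int_t^s\mu_lL\phi(l,X_l)\,dl
\end{equation}
is a local martingale for each $\phi\in C^2_b(\R^n)$. Its reward is
\begin{equation}\label{eq:reward}
\Ex\Big[g(X_T)+\int_t^T\big(\mu_sf(s,X_s)+\gamma\Ent(\mu_s)\big)ds\Big].
\end{equation}

\begin{definition}
A \emph{policy} is a jointly measurable family of probability densities $\pi(\cdot|t,x)$ on $U$, weakly continuous in $(t,x)$, with $\int|u|^k\pi(u|t,x)\,du\le C_k(1+|x|^k)$ for all $k\ge1$. Write $\Ent_\pi(t,x)=\Ent(\pi(\cdot|t,x))$. The policy is \emph{admissible} if from each $(t,x)$ there is, uniquely in law, a relaxed control with $\mu_s=\pi(\cdot|s,X_s)$. We then denote its state by $\tilde X^\pi$ and its reward by $J(t,x;\pi)$.
\end{definition}

\citet{BHYZ} impose Lipschitz conditions on $\pi$ to obtain well-posedness, which we assume directly. Every policy maps $v\in\cC(\cE)$ to $\pi v\in\cC(D)$. As in their paper, the optimal value is
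\[
V(t,x)=\sup\{J(t,x;\pi):\pi\text{ admissible}\}.
\]
For compact $U$ we also use the supremum $\bar V(t,x)\ge V(t,x)$ of \eqref{eq:reward} over all relaxed controls.

If $U$ is compact, or $\mu_s$ comes from a policy, then $X$ is a semimartingale whose characteristics are the $\mu_s$-averages of those in \eqref{eq:sde} \citep[Theorem II.2.42]{JS}. The usual estimates then give $\Ex\sup_s|X_s|^k\le C_k(1+|x|)^k$ and $\Ex|X_{s+h}-X_s|\le C\sqrt h\,(1+|x|)$. Also \eqref{eq:mp} is a true martingale for each $\phi\in C^2$ with polynomially growing derivatives.

\subsection{Weak convergence of sampled dynamics}

To \emph{execute} a policy $\pi$ at rate $1/\eps$ from $e=(t,x,u)$, run \eqref{eq:sde} from $e$ and redraw the action from $\pi(\cdot|s,X_s)$ at each tick $s$ of an independent Poisson clock of rate $1/\eps$. Denote the result by $(X^\eps,u^\eps)$, and put
\[
I_\eps(e;\pi)=\Ex\Big[g(X^\eps_T)+\int_t^T(f+\gamma\Ent_\pi)(s,X^\eps_s,u^\eps_s)\,ds\Big].
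\]
These fast executions serve in proofs and for deploying a learned policy. They are not part of the learner's data.

\begin{lemma}\label{lem:weak}
Fix $e=(t,x,u)$ and $v\in\cC(\cE)$. The following hold as $\eps\to0$.
\begin{itemize}
\item[\rm(i)] For each policy $\pi$, $\Ex\sup_s\big|\int_t^s(v-\pi v)(l,X^\eps_l,u^\eps_l)\,dl\big|\to0$. If $U$ is compact, the convergence is uniform in $\pi$.
\item[\rm(ii)] If $\pi$ is admissible, then
\[
\Ex\Big[g(X^\eps_T)+\int_t^Tv(s,X^\eps_s,u^\eps_s)\,ds\Big]\to\Ex\Big[g(\tilde X^\pi_T)+\int_t^T\pi v(s,\tilde X^\pi_s)\,ds\Big].
\]
\item[\rm(iii)] If $U$ is compact, then $\limsup I_\eps(e;\pi_\eps)\le\bar V(t,x)$ for any policies $\pi_\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
Conditionally on the clock, the sampling grid is deterministic and $\Ex|u^\eps_s|^k\le|u|^k+C_k(1+\Ex\sup_{l\le s}|X^\eps_l|^k)$. Gronwall's lemma then bounds $\Ex\sup_s|X^\eps_s|^k+\sup_s\Ex|u^\eps_s|^k$ independently of the grid, hence of $\eps$. For compact $U$ the bound is also independent of $\pi$.

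(i) Let $v$ be smooth with compact support. It\^o's formula gives
\[
\int_t^s(\pi v-v)\,dl=\eps\Big(v(s,X^\eps_s,u^\eps_s)-v(e)-\int_t^s(v_t+Lv)\,dl-M_s\Big),
\]
where $M$ is a martingale with $\Ex M_T^2\le C(1+1/\eps)$. By Doob's inequality the quantity in (i) is $O(\sqrt\eps)$. A general $v\in\cC(\cE)$ is a limit of such functions in the norm $\sup|\cdot|/(1+|x|+|u|)^k$ for large $k$, and the moment bounds control the approximation error.

(ii) For stopping times $\tau\le\tau'\le\tau+h$ with $h\le1$, the moment bounds and the Cauchy--Schwarz inequality give $\Ex|X^\eps_{\tau'}-X^\eps_\tau|\le Ch^{1/4}$. By Aldous's criterion \citep[Theorem VI.4.5]{JS}, the laws of $X^\eps$ are tight in the Skorokhod space. The same bound shows that their limits have no fixed jump time. By (i) with $v=L\phi$, the process $\phi(X^\eps_s)-\int_t^s\pi L\phi(l,X^\eps_l)\,dl$ differs from a martingale by a term that vanishes in $L^1$. Since $\pi L\phi\in\cC(D)$, each limit solves \eqref{eq:mp} with $\mu_s=\pi(\cdot|s,X_s)$, and so has the law of $\tilde X^\pi$. Conclude by (i) and uniform integrability.

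(iii) Take a sequence along which the upper limit is attained; we may assume that it exceeds $-\infty$. The measures $\Gamma^\eps(ds,du)=\pi_\eps(u|s,X^\eps_s)\,du\,ds$ lie in the compact set of measures on $[t,T]\times U$ with Lebesgue time marginal. So a subsequence of $(X^\eps,\Gamma^\eps)$ converges in law to some $(X,\Gamma)$. For $v\in\cC(\cE)$, the integral $\int_{[t,s]\times U}v(l,X_l,u)\,\Gamma(dl,du)$ is a continuous function of $(X,\Gamma)$. By the uniform form of (i), the limit therefore satisfies \eqref{eq:mp} in its own filtration, with $\mu_s$ a progressively measurable disintegration of $\Gamma$. The terms of $I_\eps$ involving $f$ and $g$ converge for the same reason.

The function $-y\,l_p(y)$ is convex and superlinear. Hence the total entropy of $\Gamma$, set to $-\infty$ when $\Gamma$ has no density, is weakly upper semicontinuous \citep[Theorem 2.34]{AFP}. It is also bounded above. Thus the expected entropy of $\Gamma$ is at least the limit of those of $\Gamma^\eps$. In particular $\Gamma$ has a density almost surely. It defines a relaxed control with reward at least $\limsup I_\eps(e;\pi_\eps)$.
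\end{proof}

\subsection{Tsallis densities}

For a continuous function $v$ of polynomial growth on $U$, let
\[
\Psi(v)=\sup_\mu\{\mu v+\gamma\Ent(\mu)\},
\]
the supremum being over probability densities with all moments finite. For $v\in\cC(\cE)$ we apply $\Psi$ in the action variable. Suppose that, for some constant $\psi$,
\begin{equation}\label{eq:tsallis}
\mu=\Big(\frac{p-1}{p\gamma}(v+\psi)\Big)_+^{1/(p-1)}\quad(p>1),\qquad\mu=e^{(v+\psi)/\gamma}\quad(p=1)
\end{equation}
is such a density. We call it the \emph{Tsallis density} of $v$. It attains the supremum \citep[Lemma 2.7]{BHYZ}, because $\mu(u)$ maximizes $y\mapsto(v(u)+\psi')y+\gamma y\,l_p(y)$ over $y\ge0$ for a suitable constant $\psi'$.

Let $U$ be compact. Then $\Psi$ is finite and monotone, and $\Psi(v+a)=\Psi(v)+a$ for constants $a$. So $\Psi$ is $1$-Lipschitz in the supremum norm. By monotonicity of \eqref{eq:tsallis} in $\psi$, the constant $\psi$ exists, is unique, and is $1$-Lipschitz in $v$. The Tsallis densities of any $v\in\cC(\cE)$ therefore form a policy.

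\section{q-Function and Martingale Characterization from Poisson Observations}\label{sec:mart}

For $e=(t,x,u)$ with $t<T$, put
\[
\cA v(e)=\lim_{h\downarrow0}\frac{\Ex v(Y^e_{t+h})-v(e)}h
\]
whenever the expectations and the limit exist.

\begin{definition}[q-function]
The q-function of $J:D\to[-\infty,\infty]$ is $q[J]=f+\cA J$, wherever it exists.
\end{definition}

Thus $q[J]$ is the derivative at $h=0$ of the return from holding $u$ for time $h$ and then collecting $J$. If $J\in C^{1,2}$ has polynomially growing derivatives, then $q[J]=J_t+LJ+f$, which is the definition in \citet{BHYZ}.

\subsection{The observation scheme}

Fix a behavior policy $\beta$, a rate $\rho>0$, a number $\theta\in(0,1)$, and a law $\kappa$ on $D$ with all moments finite. The law $\kappa$ may be a point mass. An episode is generated as follows.
\begin{enumerate}
\item Draw $(\tau_0,X_{\tau_0})$ from $\kappa$ and $u_0$ from $\beta(\cdot|\tau_0,X_{\tau_0})$.
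\item Hold $u_k$ until $\tau_{k+1}=(\tau_k+S_k)\wedge T$, where $S_k$ is an independent exponential variable of rate $\rho$. At that time observe the state and the reward rate.
\item With probability $\theta$ put $u_{k+1}=u_k$. Otherwise draw $u_{k+1}$ from $\beta(\cdot|\tau_{k+1},X_{\tau_{k+1}})$.
\end{enumerate}
Write
\[
Z_k=(\tau_k,X_{\tau_k},u_k),\qquad Z_{k+1}^-=(\tau_{k+1},X_{\tau_{k+1}},u_k),\qquad\cG_k=\sigma(Z_0,\dots,Z_k).
\]
The Markov chain $(Z_k)$ is defined for all $k$, with time and state frozen once $T$ is reached. Each $Z_k$ has finite moments of all orders. The \emph{visited set} $\cR\subset\cE$ is the support of $\sum_k2^{-k}\operatorname{Law}(Z_k)$, and $\cX$ is its projection on $D$. A continuous function vanishes almost surely at every $Z_k$ if and only if it vanishes on $\cR$.

A policy $\pi$ is \emph{covered} if $\{(t,x)\}\times\supp\pi(\cdot|t,x)\subset\cR$ for all $(t,x)\in\cX$.

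\begin{lemma}\label{lem:visited}
If $e\in\cR$, then almost surely $Y^e_s\in\cR$ for all $s\in[t,T]$. The policy $\beta$ is covered, and $\supp\kappa\subset\cX$. In particular $\cR=\cX\times U$ if $\beta$ has full support.
\end{lemma}

\begin{proof}
Let $\phi=1\wedge\operatorname{dist}(\cdot,\cR)$ and $\phi_1=\theta\phi+(1-\theta)\beta\phi$. The conditional mean of $\phi(Z_{k+1})$ given $Z_k=e$ is
\[
\int_t^T\rho e^{-\rho(s-t)}\,\Ex\phi_1(Y^e_s)\,ds+e^{-\rho(T-t)}\,\Ex\phi_1(Y^e_T).
\]
This function of $e$ is continuous by Lemma \ref{lem:sde}. It vanishes almost surely at each $Z_k$, hence on $\cR$. So for $e\in\cR$ the nonnegative continuous functions $s\mapsto\Ex\phi(Y^e_s)$ and $s\mapsto\Ex\,\beta\phi(Y^e_s)$ vanish on $[t,T]$. The first fact and right-continuity give the invariance. The second, at $s=t$, shows that $\beta$ is covered. Finally $\beta\phi$ is continuous and vanishes $\kappa$-almost everywhere, so it vanishes on $\supp\kappa$. Hence $\supp\kappa\subset\cX$.
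\end{proof}

By this lemma, the values of $q[J]$ on $\cR$ depend only on the values of $J$ on $\cX$.

\subsection{The martingale condition}

For use in Section \ref{sec:reg}, we allow the first function of a pair to depend on the action. For $\hat Q,\hat q\in\cC(\cE)$, define
\begin{equation}\label{eq:TD}
\Delta_k=\hat Q(Z_{k+1}^-)-\hat Q(Z_k)+\frac1\rho\one_{\{\tau_{k+1}<T\}}(f-\hat q)(Z_{k+1}^-).
\end{equation}
We say that $(\hat Q,\hat q)$ satisfies \textbf{(M)} if $\big(\sum_{i<k}\Delta_i\big)_{k\ge0}$ is a $(\cG_k)$-martingale. Only observed quantities enter this condition.

\begin{proposition}\label{prop:mart}
For $\hat Q,\hat q\in\cC(\cE)$, the following are equivalent.
\begin{itemize}
\item[\rm(a)] $(\hat Q,\hat q)$ satisfies {\rm(M)}.
\item[\rm(b)] $\Ex\sum_k\phi(Z_k)\Delta_k=0$ for each continuous $\phi$ with compact support in $\cE$.
\item[\rm(c)] For each $e\in\cR$, the process $\hat Q(Y^e_s)+\int_t^s(f-\hat q)(Y^e_l)\,dl$ is a martingale.
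\item[\rm(d)] $\cA\hat Q$ exists and equals $\hat q-f$ on $\cR\cap\{t<T\}$.
\end{itemize}
\end{proposition}

\begin{proof}
Integrating over the exponential waiting time gives $\Ex[\Delta_k|\cG_k]=r(Z_k)$, where $r=\tilde Q-\hat Q$ and
\begin{equation}\label{eq:tildeQ}
\tilde Q(e)=\Ex\Big[e^{-\rho(T-t)}\hat Q(Y^e_T)+\int_t^Te^{-\rho(s-t)}(\rho\hat Q+f-\hat q)(Y^e_s)\,ds\Big].
\end{equation}
By Lemma \ref{lem:sde}, $r\in\cC(\cE)$. Also $r=0$ at $t=T$. Thus (a) holds if and only if $r=0$ on $\cR$.

We have $\Delta_k=0$ when $\tau_k=T$, and $\sum_k\mathbb P(\tau_k<T)\le1+\rho T$. So the series in (b) converges absolutely in $L^1$, with mean $\sum_k\Ex(\phi r)(Z_k)$. Hence (a) implies (b). For the converse, take $\phi=\chi r$ with arbitrary cutoff functions $\chi\ge0$.

By the Markov property, for each $e\in\cE$ the process
\[
e^{-\rho(s-t)}\tilde Q(Y^e_s)+\int_t^se^{-\rho(l-t)}(\rho\hat Q+f-\hat q)(Y^e_l)\,dl
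\]
is a martingale. Integrating $e^{\rho(s-t)}$ against it shows that
\begin{equation}\label{eq:resmart}
(\hat Q+r)(Y^e_s)+\int_t^s(f-\hat q-\rho r)(Y^e_l)\,dl\quad\text{is a martingale for each }e\in\cE.
\end{equation}
If $r=0$ on $\cR$, then \eqref{eq:resmart} and Lemma \ref{lem:visited} give (c). Taking expectations in (c) and differentiating at $s=t$ gives (d).

Assume (d). By \eqref{eq:resmart}, $\cA(\hat Q+r)=\hat q-f+\rho r$, so $\cA r=\rho r$ on $\cR\cap\{t<T\}$. Fix $u$, and let $\cR^u\subset D$ be the closed section of $\cR$ at $u$. Choose $j$ so that $r(t,x,u)/\Lambda(x)\to0$ as $|x|\to\infty$, uniformly in $t$. By (A$_1$) and (A$_2$), $L\Lambda(\cdot,\cdot,u)\le C_u\Lambda$. Hence $\Phi(t,x)=e^{-(C_u+1)t}\Lambda(x)$ satisfies $\cA\Phi(\cdot,\cdot,u)<0$.

Suppose $r(\cdot,\cdot,u)$ is positive somewhere on $\cR^u$. Then $r/\Phi$ attains a maximum $a>0$ over $\cR^u$, at a point with $t<T$. Let $e$ be the corresponding point of $\cR$. We have $r(e)=a\Phi(e)$, and $r(Y^e_s)\le a\Phi(Y^e_s)$ by Lemma \ref{lem:visited}. Therefore
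\[
0<\rho r(e)=\cA r(e)\le a\,\cA\Phi(e)<0,
\]
a contradiction. The same argument applies to $-r$. So $r=0$ on $\cR$, which is (a).
\end{proof}

\subsection{Characterization of the value function and the q-function}

\begin{theorem}\label{thm:policy}
Let $p\ge1$, $\rho>0$ and $\theta\in(0,1)$ be arbitrary. Let $\pi$ be admissible and covered; the second requirement is automatic if $\beta=\pi$. Let $\hat J\in\cC(D)$ and $\hat q\in\cC(\cE)$ satisfy
\begin{equation}\label{eq:cons}
\hat J(T,\cdot)=g,\qquad\pi\hat q+\gamma\Ent_\pi=0.
\end{equation}
Then $(\hat J,\hat q)$ satisfies {\rm(M)} if and only if $\hat J=J(\cdot,\cdot;\pi)$ on $\cX$, and $q[J(\cdot,\cdot;\pi)]$ exists and equals $\hat q$ on $\cR\cap\{t<T\}$.
\end{theorem}

\begin{proof}
Assume (M) and let $e=(t,x,u)\in\cR$. Execute $\pi$ at rate $1/\eps$ from $e$. Since $\pi$ is covered, Lemma \ref{lem:visited} shows by induction that each holding interval starts at a point of $\cR$. Condition on the execution clock and apply Proposition \ref{prop:mart}(c) on each interval. As $\hat J$ does not depend on the action, the terms telescope:
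\begin{equation}\label{eq:tele}
\hat J(t,x)=\Ex\Big[g(X^\eps_T)+\int_t^T(f-\hat q)(s,X^\eps_s,u^\eps_s)\,ds\Big].
\end{equation}
This holds for every $\eps>0$, whatever the value of $\rho$. Let $\eps\to0$ and use Lemma \ref{lem:weak}(ii). We obtain
\begin{equation}\label{eq:perf}
J(t,x;\pi)=\hat J(t,x)+\Ex\int_t^T(\pi\hat q+\gamma\Ent_\pi)(s,\tilde X^\pi_s)\,ds,\qquad(t,x)\in\cX.
\end{equation}
By \eqref{eq:cons}, $J(\cdot,\cdot;\pi)=\hat J$ on $\cX$. The two functions then have the same q-function on $\cR$, and it equals $\hat q$ by Proposition \ref{prop:mart}(d). Conversely, the two stated identities give (d) for $(\hat J,\hat q)$, and hence (M).
\end{proof}

\begin{theorem}\label{thm:optimal}
Let $p\ge1$, $\rho>0$ and $\theta\in(0,1)$ be arbitrary. Let $\hat J\in\cC(D)$ and $\hat q\in\cC(\cE)$ satisfy $\hat J(T,\cdot)=g$ and $\Psi(\hat q)=0$. Suppose the Tsallis densities of $\hat q$ form an admissible covered policy $\hat\pi$.
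\begin{itemize}
\item[\rm(i)] If {\rm(M)} holds, then on $\cX$
\[
\hat J=J(\cdot,\cdot;\hat\pi)=\max\{J(\cdot,\cdot;\pi):\pi\text{ admissible and covered}\}.
\]
\item[\rm(ii)] Suppose $\cR=\cX\times U$, as is the case if $\beta$ has full support or $p=1$. Then {\rm(M)} holds if and only if $\hat J=V$ on $\cX$ and $\hat q=q[V]$ on $\cR\cap\{t<T\}$. In that case $\hat\pi$ is optimal from each point of $\cX$.
\item[\rm(iii)] Suppose instead that $\cX=D$, that $q[\hat J]$ exists for $t<T$ and extends to a function $\bar q\in\cC(\cE)$, and that all the sets $\{u\in U:\bar q(t,x,u)>a\}$ are connected. Then {\rm(M)} implies that $\hat J=V$ and that $\hat\pi$ is optimal.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The proof of \eqref{eq:perf} did not use the second condition in \eqref{eq:cons}. So \eqref{eq:perf} holds for every admissible covered $\pi$. Its integrand is at most $\Psi(\hat q)=0$, with equality for $\pi=\hat\pi$.

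(ii) Every policy is now covered, so (M) gives $\hat J=V$ on $\cX$ by (i). The statement on $\hat q$ and the converse follow from Proposition \ref{prop:mart}, as in the previous proof.

(iii) By (ii) we may take $p>1$. Fix $(t,x)$ with $t<T$, let $\psi$ be the constant in \eqref{eq:tsallis} for $\hat q(t,x,\cdot)$, and put
\[
O=\{u:\hat q(t,x,u)+\psi>0\},\qquad O'=\{u:\bar q(t,x,u)+\psi>0\}.
\]
The support of $\hat\pi(\cdot|t,x)$ is $\overline O$, since $U$ is the closure of its interior. As $\hat\pi$ is covered, Proposition \ref{prop:mart} gives $\bar q=\hat q$ on $\{(t,x)\}\times\overline O$. Hence $O=O'\cap\overline O$. This set is nonempty, open and closed in the connected set $O'$, so $O=O'$. It follows that $\hat\pi(\cdot|t,x)$ is also the Tsallis density of $\bar q(t,x,\cdot)$, and that $\Psi(\bar q)(t,x)=0$.

The pair $(\hat J,\bar q)$ satisfies Proposition \ref{prop:mart}(d) on all of $\cE\cap\{t<T\}$. Now $\cE$ is the visited set of any scheme in which $\kappa$ and $\beta$ have full support. So \eqref{eq:perf} holds with $\bar q$ in place of $\hat q$ for every admissible $\pi$. This gives $V\le\hat J$, and (i) gives $\hat J=J(\cdot,\cdot;\hat\pi)$.
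\end{proof}

\begin{remark}
The set $\cR$ cannot be enlarged. Almost surely $Z_{k+1}^-\in\cR$, so changing $\hat q$ outside $\cR$ changes no increment $\Delta_k$.
\end{remark}

\begin{remark}
The hypothesis of \citet{BHYZ} implies (M). Indeed, suppose \eqref{eq:intro} is a martingale under $\beta$ for all initial points and grids. Given the initial point, the clock and the coins, our redraw times form a deterministic grid. So the increment of \eqref{eq:intro} over $[\tau_k,\tau_{k+1}]$ has zero mean given $\cG_k$. By Fubini's theorem this mean is $r(Z_k)$.
\end{remark}

\section{q-Learning When the q-Function Need Not Exist}\label{sec:reg}

The results above identify a continuous q-function when there is one. Even for Lipschitz data there may be none (Section \ref{sec:noq}). We now give a condition that can always be met. Throughout this section $U$ is compact and $\beta$ has full support, so that $\cR=\cX\times U$.

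\subsection{A well-posed martingale condition}

Let $\eps>0$. A pair $(\hat J,\hat q)\in\cC(D)\times\cC(\cE)$ is \emph{$\eps$-normalized} if $\Psi(\hat q)=0$ and $\hat Q:=\hat J+\eps\hat q$ equals $g$ at $t=T$. We impose (M) on $(\hat Q,\hat q)$. On $\{\tau_{k+1}<T\}$ the increment \eqref{eq:TD} becomes
\[
\Delta_k=\hat J(\tau_{k+1},X_{\tau_{k+1}})-\hat J(\tau_k,X_{\tau_k})+\frac1\rho f(Z^-_{k+1})-\eps\hat q(Z_k)-\Big(\frac1\rho-\eps\Big)\hat q(Z^-_{k+1}).
\]
For $\eps=1/\rho$, all the weight of $\hat q$ is at the old state, as in the usual q-learning update. For $\eps=0$ we recover \eqref{eq:introTD}.

The function $\hat Q$ determines the pair through
\[
\hat J=\eps\Psi(\hat Q/\eps),\qquad\hat q=\cN\hat Q:=\hat Q/\eps-\Psi(\hat Q/\eps).
\]
Define
\begin{equation}\label{eq:T}
\cT Q(e)=\Ex\Big[e^{-\rho(T-t)}g(X^e_T)+\int_t^Te^{-\rho(s-t)}(\rho Q+f-\cN Q)(Y^e_s)\,ds\Big].
\end{equation}
If $Q=g$ at $t=T$, then $\cT Q(Z_k)=Q(Z_k)+\Ex[\Delta_k|\cG_k]$ for the pair $(Q,\cN Q)$. So $Q\leftarrow\cT Q$ is the mean temporal-difference update with unit learning rate.

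Let $\|Q\|=\sup_\cE|Q|/\Lambda$, with $j$ so large that $\|f\|$ and $\|g\|$ are finite. Choose $C_0$ with $\Ex\Lambda(X^e_s)\le C_0\Lambda(x)$ for all $e$ and $s$.

\begin{theorem}\label{thm:wellposed}
For each $\eps>0$ there is an $\eps$-normalized pair $(J_\eps,q_\eps)$, independent of $(\kappa,\beta,\rho,\theta)$, such that $Q_\eps=J_\eps+\eps q_\eps$ has the following properties.
\begin{itemize}
\item[\rm(i)] $(Q_\eps,q_\eps)$ satisfies {\rm(M)}. Moreover $Q_\eps=\max_\pi I_\eps(\cdot\,;\pi)$, and the Tsallis policy $\pi_\eps$ of $q_\eps$ attains the maximum.
\item[\rm(ii)] For each continuous $Q$ with $\|Q\|<\infty$ and each $i\ge1$,
\[
\|\cT^iQ-Q_\eps\|\le\frac{\big(C_0T(\rho+2/\eps)\big)^i}{i!}\,\|Q-Q_\eps\|.
\]
\item[\rm(iii)] If $(\hat J,\hat q)$ is $\eps$-normalized and $|\Ex[\Delta_k|\cG_k]|\le\eta$ almost surely for all $k$, then
\[
\sup_\cX|\hat J-J_\eps|\le\sup_\cR|\hat Q-Q_\eps|\le(1+\rho T+2T/\eps)\,\eta.
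\]
In particular, $(\hat Q,\hat q)$ satisfies {\rm(M)} if and only if $(\hat J,\hat q)=(J_\eps,q_\eps)$ on $\cR$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:sde}, $\cT$ maps the Banach space of continuous functions with finite norm into itself. Let $\|\cdot\|_t$ be the norm restricted to time $t$. Since $\cN$ is $(2/\eps)$-Lipschitz for the supremum over actions,
\[
\|\cT Q-\cT Q'\|_t\le C_0(\rho+2/\eps)\int_t^T\|Q-Q'\|_s\,ds.
\]
Iterating gives a unique fixed point $Q_\eps$ and the bound in (ii). Put $q_\eps=\cN Q_\eps$ and $J_\eps=\eps\Psi(Q_\eps/\eps)$. This pair is $\eps$-normalized. Comparing \eqref{eq:T} with \eqref{eq:tildeQ} shows that its residual $r$ vanishes on $\cE$. Hence (M) holds, and by \eqref{eq:resmart}
\begin{equation}\label{eq:Qmart}
Q_\eps(Y^e_s)+\int_t^s(f-q_\eps)(Y^e_l)\,dl\quad\text{is a martingale for each }e\in\cE.
\end{equation}

To prove the rest of (i), consider a more general execution at rate $1/\eps$ from $e$. At a tick $s$, the new action is drawn from $\mu_s$, where $(\mu_s)$ is any predictable process of densities. We call this process a \emph{strategy}. Between ticks, \eqref{eq:Qmart} applies. The jumps of $Q_\eps(s,X_s,u_s)$ at ticks have compensator $\eps^{-1}(\mu_sQ_\eps-Q_\eps)\,ds=(\mu_sq_\eps-q_\eps)\,ds$. Adding the two contributions gives, for $t\le t'\le T$,
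\[
Q_\eps(e)=\Ex\Big[Q_\eps(t',X_{t'},u_{t'})+\int_t^{t'}\big(f(s,X_s,u_s)-\mu_sq_\eps(s,X_s)\big)ds\Big].
\]
Since $\Psi(q_\eps)=0$, we have $-\mu_sq_\eps\ge\gamma\Ent(\mu_s)$. Therefore
\begin{equation}\label{eq:rep}
Q_\eps(e)\ge\Ex\Big[Q_\eps(t',X_{t'},u_{t'})+\int_t^{t'}\big(f(s,X_s,u_s)+\gamma\Ent(\mu_s)\big)ds\Big],
\end{equation}
with equality for $\mu_s=\pi_\eps(\cdot|s,X_{s-})$. The choice $t'=T$ proves (i). It also shows that $Q_\eps$ does not depend on the observation scheme or on $j$.

For (iii), let $r$ be the residual of $(\hat Q,\hat q)$. By continuity $|r|\le\eta$ on $\cR$. Put $\tilde Q=\hat Q+r$ and $\tilde f=f-\rho r+\cN\tilde Q-\cN\hat Q$. Then $\tilde Q=g$ at $t=T$. By \eqref{eq:resmart}, property \eqref{eq:Qmart} holds for $(\tilde Q,\cN\tilde Q)$ with $\tilde f$ in place of $f$. The preceding argument identifies $\tilde Q$ with $\max_\pi I_\eps$ for the running reward $\tilde f$. Executions started in $\cR=\cX\times U$ remain there, and $|\tilde f-f|\le(\rho+2/\eps)\eta$ on $\cR$. So $|\tilde Q-Q_\eps|\le T(\rho+2/\eps)\eta$ on $\cR$. This gives the bound for $\hat Q$. The bound for $\hat J$ follows because $\Psi$ is $1$-Lipschitz. The last assertion follows from the case $\eta=0$ and from (i).
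\end{proof}

\subsection{Recovery of the optimal value}

\begin{theorem}\label{thm:limit}
Under {\rm(A$_1$)--(A$_3$)} and for compact $U$, for every $p\ge1$ and every $e=(t,x,u)\in\cE$,
\[
\lim_{\eps\to0}J_\eps(t,x)=\lim_{\eps\to0}I_\eps(e;\pi_\eps)=\bar V(t,x).
\]
\end{theorem}

Thus data collected at one fixed rate determine $\bar V$ on $\cX$. They also determine, on $\cX$, policies whose executions are asymptotically optimal.

\begin{proof}
By Theorem \ref{thm:wellposed}(i) and Lemma \ref{lem:weak}(iii), $Q_\eps(e)=I_\eps(e;\pi_\eps)$ has upper limit at most $\bar V(t,x)$. We show that $Q_\eps-J_\eps\to0$ and that $\liminf J_\eps\ge\bar V$. Let $\eps\le1$ and $t<T$; the case $t=T$ is immediate. Below, $o_h$ denotes a number that tends to zero with $h$, and similarly for other parameters. The exponent $j$ in $\Lambda$ is large and depends only on the growth of the data.

\emph{Step 1: the shaken problem.} For $\delta\in[0,1]$, enlarge the action to $(u,a)$, where $a\in\R^n$ and $|a|\le\delta$. Evaluate $b,\sigma,c,f$ at $(t,x+a,u)$ and keep $g$ unchanged. Replace $\Psi(v)$ by $\max_a\Psi(v(\cdot,a))$, which is again monotone and commutes with adding constants. The proof of Theorem \ref{thm:wellposed} yields functions $Q^\delta_\eps(t,x,u,a)$ and $J^\delta_\eps(t,x)$.

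Inequality \eqref{eq:rep} holds for strategies that also choose the new shift predictably. Equality holds for a measurable maximizing shift and the corresponding Tsallis density. The entropy is bounded above, and it is finite for the uniform density. So \eqref{eq:rep} gives
\begin{equation}\label{eq:growth}
|Q^\delta_\eps|+|J^\delta_\eps|\le C(1+|x|)^k,
\end{equation}
with $C$ and $k$ independent of $\eps$ and $\delta$.

\emph{Step 2: two comparisons.} We use the following elementary fact. Consider a family of functions $v$ on $\cE$ that is equicontinuous on compact sets and bounded by $C(1+|x|)^{k'}$. Let $\xi,\xi'$ be $D$-valued random variables with $2k'$-th moments at most $C(1+|y|)^{2k'}$ and with $\Ex|\xi-\xi'|\le\eta(1+|y|)$. If $2j>k'$, then
\begin{equation}\label{eq:modulus}
\Ex\sup_u|v(\xi,u)-v(\xi',u)|\le o_\eta\,\Lambda(y),
\end{equation}
uniformly in $v$ and $y$. For large $|y|$ this follows from the growth bound. For bounded $y$ it follows from equicontinuity and uniform integrability.

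We claim that, uniformly in the remaining variables and parameters,
\begin{align}
|Q^\delta_\eps(s,y,u,a)-J^\delta_\eps(s,y)|&\le o_\eps\,\Lambda(y),\label{eq:osc}\\
Q^\delta_\eps(s,y-a,u,a)&\le Q_\eps(s,y,u)+o_\delta\,\Lambda(y).\label{eq:shake}
\end{align}
In each case, run the optimal strategy of a first system. Feed the same noise, ticks and draws to a second system, and apply \eqref{eq:rep} with $t'=T$ to both. The entropy terms cancel, so only the rewards $f$ and $g$ need to be compared.

For \eqref{eq:osc}, take two shaken systems that differ only in their initial action. Their actions agree after the first tick, whose waiting time has mean $\eps$. By \eqref{eq:stab}, $\Ex\sup|X-X'|\le C\sqrt\eps\,(1+|y|)$. The running reward before that tick is at most $C\eps\Lambda(y)$ in mean absolute value. By \eqref{eq:modulus}, the oscillation of $Q^\delta_\eps(s,y,\cdot,\cdot)$ is at most $o_\eps\Lambda(y)$. Since $J^\delta_\eps(s,y)-\eps\Psi(0)$ lies between its minimum and its maximum, \eqref{eq:osc} follows. The case $\delta=0$ gives $Q_\eps-J_\eps\to0$.

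For \eqref{eq:shake}, the first system is shaken and starts at $y-a$, and the second is unshaken and starts at $y$. The Lipschitz conditions and \eqref{eq:stab} give $\Ex\sup|X-X'|\le C\delta$. Now apply \eqref{eq:modulus}.

\emph{Step 3: a smooth approximate supersolution.} Fix $\delta>0$ and a smooth probability density $\chi$ supported in $\{|a|\le\delta\}$. Put
\[
w(s,y)=\int J^\delta_\eps(s,y-a)\chi(a)\,da.
\]
By \eqref{eq:growth}, $w$ and its $y$-derivatives up to order three are bounded by $C_\delta(1+|y|)^k$, uniformly in $\eps$ and $s$. Let $t_i=t+ih$ be a uniform partition of $[t,T]$, and set
\[
F_i=L\big[w(t_{i+1},\cdot)\big]+f.
\]
By \eqref{eq:jump}, these functions, taken over all $\eps,h,i$, are equicontinuous on compact sets and have a common polynomial bound. In what follows $o_h$ may depend on $\delta$, but not on $\eps$.

Fix $i$, $y$ and a density $\mu$ of finite entropy. Execute the constant policy $\mu$ at rate $1/\eps$ from $(t_i,y)$ in the unshaken system, with the initial action also drawn from $\mu$. Then $u_s$ has law $\mu$ for each $s$. For every fixed $a$, the process $X-a$ is a trajectory of the shaken system with constant shift $a$ and running reward $f(s,X_s,u_s)$. Apply \eqref{eq:rep} to it on $[t_i,t_{i+1}]$, use \eqref{eq:osc} at both ends, and integrate against $\chi$. Together with It\^o's formula, this gives
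\begin{align*}
w(t_i,y)&\ge\Ex\Big[w(t_{i+1},X_{t_{i+1}})+\int_{t_i}^{t_{i+1}}f(s,X_s,u_s)\,ds\Big]+h\gamma\Ent(\mu)-o_\eps\Lambda(y)\\
&=w(t_{i+1},y)+\Ex\int_{t_i}^{t_{i+1}}F_i(s,X_s,u_s)\,ds+h\gamma\Ent(\mu)-o_\eps\Lambda(y).
\end{align*}
By \eqref{eq:modulus}, replacing $F_i(s,X_s,u_s)$ by $F_i(t_i,y,u_s)$ costs at most $h\,o_h\Lambda(y)$. The errors are uniform in $\mu$. Taking the supremum over $\mu$ yields
\begin{equation}\label{eq:super}
w(t_i,y)\ge w(t_{i+1},y)+h\Psi(F_i)(t_i,y)-(h\,o_h+o_\eps)\Lambda(y).
\end{equation}

\emph{Step 4: verification.} Let $(X,\mu_s)$ be any relaxed control from $(t,x)$. Apply \eqref{eq:mp} to $w(t_{i+1},\cdot)$, then use \eqref{eq:modulus}, the Lipschitz property of $\Psi$, and \eqref{eq:super}:
\begin{align*}
&\Ex\Big[w(t_{i+1},X_{t_{i+1}})+\int_{t_i}^{t_{i+1}}\big(\mu_sf(s,X_s)+\gamma\Ent(\mu_s)\big)ds\Big]\\
&\qquad\le\Ex\Big[w(t_{i+1},X_{t_i})+\int_{t_i}^{t_{i+1}}\Psi(F_i)(s,X_s)\,ds\Big]
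\le\Ex\,w(t_i,X_{t_i})+(h\,o_h+o_\eps)\Lambda(x).
\end{align*}
Sum over $i$. At the terminal time, $w(T,\cdot)=g*\chi+\eps\Psi(0)$ differs from $g$ by at most $(o_\delta+o_\eps)\Lambda$. At the initial time, \eqref{eq:osc} and \eqref{eq:shake} give $w(t,x)\le J_\eps(t,x)+(o_\delta+o_\eps)\Lambda(x)$. None of the errors depends on the relaxed control. Hence
\[
\bar V(t,x)\le J_\eps(t,x)+C\big(o_\delta+o_h+o_\eps/h\big)\Lambda(x).
\]
Let $\eps\to0$, then $h\to0$, then $\delta\to0$.
\end{proof}

For compact $U$, we can now drop admissibility from Theorem \ref{thm:optimal}(ii) and compare with all relaxed controls.

\begin{corollary}\label{cor:relaxed}
Let $\hat J\in\cC(D)$ and $\hat q\in\cC(\cE)$ satisfy $\hat J(T,\cdot)=g$ and $\Psi(\hat q)=0$. Then $(\hat J,\hat q)$ satisfies {\rm(M)} if and only if $\hat J=\bar V$ on $\cX$ and $\hat q=q[\bar V]$ on $\cR\cap\{t<T\}$.
\end{corollary}

\begin{proof}
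Assume (M) and let $e\in\cR$. Identity \eqref{eq:tele} holds for every policy. By Lemma \ref{lem:weak}(i),
\[
I_\eps(e;\pi)=\hat J(t,x)+\Ex\int_t^T(\pi\hat q+\gamma\Ent_\pi)(s,X^\eps_s)\,ds+o_\eps,
\]
uniformly in $\pi$. The integral is nonpositive, and it vanishes for the Tsallis policy of $\hat q$. So $Q_\eps(e)\to\hat J(t,x)$, and Theorem \ref{thm:limit} gives $\hat J=\bar V$ on $\cX$. The rest follows from Proposition \ref{prop:mart}.
\end{proof}

\section{Applications and Examples}\label{sec:ex}

\subsection{On-policy learning with compactly supported policies}\label{sec:counter}

Let $p>1$, $n=d=1$, $U=\R$, $dX=dW$ and $g=0$. Put $\hat J=0$ and $\hat q(u)=a_0-u^2$, with $a_0$ chosen so that $\Psi(\hat q)=0$. The Tsallis density $\hat\pi$ of $\hat q$ is supported on an interval $[-R,R]$. Choose a continuous $\chi:\R\to[0,1]$ that is $0$ on $[-R,R]$ and $1$ on $[R+1,R+2]$. Let $f=\hat q+K\chi$ with $K>0$.

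Under $\hat\pi$, the process \eqref{eq:intro} is identically zero for every initial point and every grid. All hypotheses of \citet[Theorem 3.3]{BHYZ} hold. Yet $J(\cdot,\cdot;\hat\pi)=0$ has q-function $f\ne\hat q$. Moreover the uniform density on $[R+1,R+2]$ has zero entropy, so
\[
V(0,x)\ge T\big(K+a_0-(R+2)^2\big).
\]
For large $K$ the policy $\hat\pi$ is arbitrarily far from optimal. Thus the restriction to $\cR$ in Theorem \ref{thm:policy} is necessary, and the extra hypotheses in Theorem \ref{thm:optimal}(ii) and (iii) cannot simply be omitted.

This failure does not occur for the quadratic candidates in the penalized dark pool problem of \citet[Section 5.1]{BHYZ}. There $U=\R^2$, the drift is $-u_1$, and the state jumps by $-u_2$ at a constant rate $\lambda$. The rewards are $f=-k_1u_1^2-k_2x^2$ and $g=-k_3x^2$, with positive constants. For $\hat J=A(t)x^2+B(t)$ with $A,B\in C^1([0,T])$ and $A\le0$,
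\[
q[\hat J]=A'x^2+B'-2Axu_1+\lambda A(u_2^2-2xu_2)-k_1u_1^2-k_2x^2.
\]
This is concave in $u$, so its superlevel sets are connected. If $\kappa$ has full support, Theorem \ref{thm:optimal}(iii) applies with $\beta=\hat\pi$. For normalized candidates with admissible $\hat\pi$, the on-policy condition (M) then implies optimality.

\subsection{Actions must sometimes be kept}

Theorem \ref{thm:policy} is false for $\theta=0$. Let $X$ jump by $1$ at unit rate, with $b=\sigma=f=g=0$ and $U=\R$. Let $\beta=\pi$ be uniform on $[2x,2x+1]$, so that $J(\cdot,\cdot;\pi)=0$. Choose a bounded continuous $\chi$ that is $0$ on $[0,1]$ and $1$ on $[-2,-1]$. Put
\[
r_0=(T-t)\chi(u-2x),\qquad\hat J=\tfrac12(T-t)^2,\qquad\hat q=\cA(\hat J+r_0)-\rho r_0.
\]
On the support of $\pi$ we have $r_0=0$, $\cA r_0=T-t$ and $\cA\hat J=-(T-t)$. So $\hat q=0$ there, and \eqref{eq:cons} holds. Dynkin's formula in \eqref{eq:tildeQ} gives $\tilde Q=\hat J+r_0$, so the residual is $r_0$. If $\theta=0$, it vanishes at every $Z_k$. Hence (M) holds although $\hat J(t,x)\ne J(t,x;\pi)$ for all $t<T$.

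\subsection{The number of draws must be unbounded}

The mean number of ticks can be arbitrarily small. However, on-policy evaluation from one initial state can fail if the number of draws has a fixed bound $n_0$, even when the path is observed continuously. Let $U=[-1,1]$, $dX^1=u\,ds$, $dX^2=|X^1|\,ds$ and $X_0=0$. Let $\pi$ be uniform on $\{1/2\le|u|\le1\}$. It has zero entropy, and $\tilde X^\pi$ stays at the origin.

With at most $n_0$ draws from $\pi$, the action is constant on some interval of length $h=T/(2n_0)$ in $[0,T/2]$. On that interval $\int|X^1|\,ds\ge h^2/8$. So $X^2_s\ge h^2/8$ for $s\ge T/2$. Take $g=0$. The rewards $f=0$ and $f=(s-T/2)_+(h^2/8-x_2)_+$ then produce identical data. But $J(0,0;\pi)$ is zero for the first and positive for the second.

\subsection{A problem with no continuous q-function}\label{sec:noq}

Let $U=[-1,1]$, $dX=u\,ds$, $f=0$ and $g(x)=|x|$. Let $a_1$ be the common value of $\Psi$ at the functions $u$ and $-u$. Every relaxed control satisfies, path by path,
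\[
|X_T|+\gamma\int_t^T\Ent(\mu_s)\,ds=\max_\pm\Big\{\pm x+\int_t^T\Big(\pm\int_Uu\,\mu_s(u)\,du+\gamma\Ent(\mu_s)\Big)ds\Big\}\le|x|+a_1(T-t).
\]
A constant policy attains this bound. Hence $V=\bar V=|x|+a_1(T-t)$, and $q[V]=u\operatorname{sgn}(x)-a_1$ for $x\ne0$. Start at $(0,0)$ with a behavior policy of full support, so that $\cX=\{|x|\le t\}$. Then $q[V]$ has no continuous extension to $\cR$. By Corollary \ref{cor:relaxed}, no normalized continuous pair satisfies the exact condition. Theorems \ref{thm:wellposed} and \ref{thm:limit} still apply and recover $V$ on $\cX$.

\section{Conclusions}\label{sec:concl}

The martingale characterization of the q-function needs neither continuous observation, nor a family of grids, nor a smooth value function. One Poisson clock with occasional repetition of actions gives an exact condition on the visited set. For compact action sets, a perturbed condition is always well posed and recovers the optimal relaxed value from the same data.

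These results concern the law of the data, and we prove no sample complexity bound. When $\rho$ is small, parts of $\cR$ are visited rarely, so such bounds must depend on $\rho$. We also give no rate in Theorem \ref{thm:limit}, and we do not decide whether $V=\bar V$ in every degenerate model. These questions, and the extension of Section \ref{sec:reg} to unbounded action sets, are left for future work.

\end{document}
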